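\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\GL}{\mathrm{GL}_n(H^\infty)}
\newcommand{\sm}{\mathrm{sm}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the cost of causality in filtering of processes with periodically
correlated increments of finite multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear estimation of functionals of the increments of a signal observed
in uncorrelated noise, where both processes have periodically correlated
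increments. The observed increments are assumed to form a regular sequence of
finite multiplicity. We describe all pairs of spectral densities for which the
filtering error is at most a constant times the smoothing error, uniformly in
the functional and in the noise level. This happens if and only if, after
whitening, one bounded causal transformation with a bounded causal inverse
splits the problem, up to constant factors, into scalar channels, each of which
is pure signal, is pure noise, or has its logarithmic signal-to-noise ratio in
BMO. We deduce a version of the Cwikel--McCarthy--Wolff interpolation theorem for
the spaces $H^2$ with integrable matrix weights of full rank. We also answer the
same question for finite-dimensional minimax filtering of a signal of bounded
power in a known noise. The main tool is a singular value decomposition with
bounded analytic factors. An example shows that our local criterion is not
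sufficient when the multiplicity is infinite.
\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Filtering and Smoothing,
Matrix Weights, Corona Theorem, Minimax-Robust Estimate

\vspace{2ex}
\textbf{AMS 2020 subject classifications.} Primary: 60G35, 60G25, 30H80.
Secondary: 46B70, 47A68, 62M20, 93E11

\section*{Introduction}

Let a signal $\xi(t)$ and a noise $\eta(t)$, $t\in\mathbb R$, be uncorrelated
processes whose $d$th increments are periodically correlated. A functional of the
past of the signal can be estimated from past observations (filtering) or from
the entire record (smoothing). The subject of this article is the question of
when the two errors have the same order.

The linear theory of both problems goes back to Kolmogorov and Wiener. We refer
to Yaglom \cite{Yaglom} for stationary increments and to Gladyshev \cite{Glad}
for periodic correlation. Luz and Moklyachuk \cite{LM} reduced the present
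filtering problem to stationary sequences with operator valued spectral
densities. Their Theorem 2.1 expresses the error as a sum of two quadratic
forms. One of them is the smoothing error, which is computed frequency by
frequency. The other is the cost of causality. It requires the inversion of an
infinite block Toeplitz matrix, or a spectral factorization, and this work must
be repeated whenever the noise level changes. The formula does not tell when the
explicit term controls the other one.

For white Gaussian noise, Guo, Shamai and Verd\'u \cite{GSV} found an identity
between the two errors in estimating the signal itself. For a fixed model, Sabag
and Hassibi \cite{SH} reduced the regret of a filter with respect to the smoother
to a Nehari problem. A bound for all functionals and all noise levels means that
a couple of weighted Hardy spaces is $K$-closed in the sense of Pisier
\cite{Pisier}. The closest earlier results concern scalar densities $F$ and $G$.
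Cwikel, McCarthy and Wolff \cite{CMW} proved that the weighted Hardy spaces
interpolate like the Lebesgue spaces exactly when $\log(F/G)\in\BMO$. Kisliakov
and Xu \cite{KX} treated real interpolation and functions with values in
lattices. Periodic correlation leads to matrix densities which need not commute,
so that no lattice is available. The matrix Muckenhoupt condition of Treil and
Volberg \cite{TV}, imposed on both densities, is sufficient but not necessary. We
know of no earlier description of the matrix case.

Our main result, Theorem \ref{main}, gives such a description whenever the
observed increments are regular and have finite multiplicity. No minimality
condition is imposed, and signal and noise may have any ranks. Filtering is
comparable with smoothing exactly when a single causal change of variables,
independent of the noise level, makes both densities diagonal up to constant
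factors, with scalar channels satisfying the BMO condition. An equivalent local
criterion compares spectral factors at each point of the unit disc. One
consequence is that every matrix Muckenhoupt weight can be diagonalized, up to
constant factors, by a bounded analytic matrix with a bounded analytic inverse.

Section \ref{s1} introduces the processes and their spectral factors. Section
\ref{s2} compares the two errors without restriction on the multiplicity.
Section \ref{s3} contains the analytic singular value decomposition, the main
theorem, the interpolation theorem and two counterexamples. Section \ref{s4} is
devoted to minimax filtering. The longer proofs are collected in the Appendix.

\section{Processes with periodically correlated increments and their spectral
factors}\label{s1}

\begin{ozn}[cf.\ Luz and Moklyachuk \cite{LM}]
Fix $T>0$ and integers $d,\tau\ge1$. A process $\xi$ has periodically correlated
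$d$th increments if
\[
 \xi^{(d)}(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T)
\]
is centred and mean square continuous, and its covariance function is unchanged
when both arguments are shifted by $T$.
\end{ozn}

Let $\DD$ be the unit disc, $\TT$ its boundary and $m$ the normalized Lebesgue
measure on $\TT$. The functions $u\mapsto\xi^{(d)}(u+jT)$, $j\in\mathbb Z$, form
a stationary sequence in $\HH=L_2(-T,0)$. A trigonometric polynomial
$b(\zeta)=\sum_jb_j\zeta^j$ with $b_j\in\HH$ defines the functional
\[
 B\xi=\sum_j\int_{-T}^0b_j(u)\,\xi^{(d)}(u-jT)\,du .
\]
A \emph{density} is a function $W$ on $\TT$ whose values are nonnegative
operators in $\HH$, with $\int\Tr W\,dm<\infty$. We write
\[
 W[x]=\langle Wx,x\rangle,\qquad \|h\|_W^2=\int W[h]\,dm .
\]
We assume that the increments of $\xi$ have a spectral density $F$, that is,
$\mathsf E|B\xi|^2=\|b\|_F^2$, and that those of $\eta$ have a spectral density
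$G$. These densities include the factor
$|1-e^{i\lambda\tau}|^{2d}\lambda^{-2d}$, which is written separately in
\cite{LM}. Fej\'er means extend $B\xi$ to all bounded $b$. The functionals
considered in \cite{LM} correspond to functions $b\in H^\infty(\HH)$.

From now on only the densities matter, and $\HH$ may be any separable Hilbert
space. The case $\HH=\CC^n$ covers sequences of period $n$.

\begin{ozn}
A density $W$ is regular if $W=\Theta^*\Theta$, where $\Theta$ is an $H^2$
function with values in the Hilbert--Schmidt operators from $\HH$ to a Hilbert
space $\mathcal E$, and $\Theta H^\infty(\HH)$ is dense in $H^2(\mathcal E)$. The
function $\Theta$ is the canonical factor of $W$, and $\dim\mathcal E$ is its
multiplicity.
\end{ozn}

The multiplicity is the number of innovations per period. An $n\times n$ density
has \emph{full rank} if $\log\det W\in L^1$. It is then regular with a square
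outer factor $\Theta$, and $\Theta^{-1}$ belongs to the Smirnov class \cite{WM}.

Let $m_z$ be the harmonic measure at $z\in\DD$ and let
$\beta_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$. Define the quadratic form
\[
 E_z(W)[x]=\inf\Big\{\int W[h]\,dm_z:\ h\in H^\infty(\HH),\ h(z)=x\Big\}.
\]
Thus $E_0(W)$ is the covariance of the error of prediction one period ahead. By
the definition,
\begin{equation}\label{super}
 E_z(W_1+W_2)\ge E_z(W_1)+E_z(W_2).
\end{equation}

\begin{lema}\label{factor}
Let $\Theta$ be a canonical factor and let $W_0$ be a bounded nonnegative
operator function in $\mathcal E$. Then
$E_z(\Theta^*W_0\Theta)[x]=E_z(W_0)[\Theta(z)x]$. In particular,
$E_z(\Theta^*\Theta)=\Theta(z)^*\Theta(z)$.
\end{lema}
\begin{proof}
The set $\Theta(x+\beta_zH^\infty)$ is dense in
$\{h\in H^2:h(z)=\Theta(z)x\}$. For $W_0=I$ the infimum over the latter set is
attained at the constant function.
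\end{proof}

For a density of full rank it follows that
\begin{equation}\label{szego}
 \log\det E_z(W)=\int\log\det W\,dm_z .
\end{equation}

We use the BMO seminorm $\|u\|_*=\sup_z\int|u-u(z)|\,dm_z$, where $u(z)$ is the
harmonic extension of $u$. The group of $n\times n$ matrix functions $X$ with
$X,X^{-1}\in H^\infty$ is denoted by $\GL$. The relation $W_1\asymp W_2$ means
that $C^{-1}W_1\le W_2\le CW_1$ for a constant $C$. Relations on $\TT$ hold
almost everywhere. Finally, $P_+$ is the orthogonal projection of $L^2$ onto
$H^2$, $P_-=I-P_+$, and $H_Yh=P_-(Yh)$ is the Hankel operator on $H^2$.

\section{Errors of filtering and smoothing}\label{s2}

Let $\sigma>0$ be the noise level. As in \cite{LM}, estimates are built from the
increments of the observed process, here $\xi+\sqrt\sigma\,\eta$. For
$b\in H^\infty(\HH)$, the least mean square errors of linear estimation of $B\xi$
from the increments at $t\le0$, and from those at all $t$, are
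\begin{align*}
 \Delta_\sigma(b)&=\inf_{h\in H^\infty(\HH)}
   \big(\|b-h\|_F^2+\sigma\|h\|_G^2\big),\\
 \Delta^{\sm}_\sigma(b)&=\inf_{h\in L^\infty(\HH)}
   \big(\|b-h\|_F^2+\sigma\|h\|_G^2\big).
\end{align*}
The same infima are obtained with analytic and trigonometric polynomials
respectively. If $F+\sigma G$ is invertible, then $\Delta^\sm_\sigma(b)$ is the
integral of $\langle\sigma F(F+\sigma G)^{-1}Gb,b\rangle$.

\begin{ozn}
The cost of causality $\kappa(F,G)$ is the least $C\ge1$ such that
$\Delta_\sigma(b)\le C\Delta^\sm_\sigma(b)$ for all $b\in H^\infty(\HH)$ and all
$\sigma>0$. If there is no such $C$, then $\kappa(F,G)=\infty$.
\end{ozn}

\begin{lema}\label{necessary}
If $\kappa=\kappa(F,G)$ is finite, then
\begin{equation}\label{local}
 E_z(F+\sigma G)\le C\big(E_z(F)+\sigma E_z(G)\big),\qquad z\in\DD,\ \sigma>0,
\end{equation}
with $C=(1+\sqrt\kappa)^2$.
\end{lema}
\begin{proof}
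Put $\ell(\zeta)=(1-|z|^2)/(1-\bar z\zeta)$, so that $\ell(z)=1$ and
$|\ell|^2dm=(1-|z|^2)dm_z$. Take $h_1,h_2\in H^\infty$ with $h_1(z)=h_2(z)=x$,
and let $b=\ell(h_1-h_2)/\beta_z\in H^\infty$. The noncausal characteristic
$-\ell h_2/\beta_z$ shows that
\[
 \Delta_\sigma^\sm(b)\le e:=\|\ell h_1\|_F^2+\sigma\|\ell h_2\|_G^2 .
\]
For $h\in H^\infty$ put $u=\ell h_1-\beta_z(b-h)=\ell h_2+\beta_zh$. By the
triangle inequality,
$\inf_h\|u\|_{F+\sigma G}\le\sqrt e+\Delta_\sigma(b)^{1/2}
\le(1+\sqrt\kappa)\sqrt e$. The function $u/\ell$ is admissible in the definition
of $E_z(F+\sigma G)[x]$. It remains to minimize over $h_1$ and $h_2$.
\end{proof}

The next lemma is a known scalar construction; compare \cite{CMW,KX}.

\begin{lema}\label{scalar}
If $\log w\in\BMO$, then there is $k\in H^\infty$ with
\[
 |k|^2\le C\min(1,1/w),\qquad |1-k|^2\le C\min(1,w),
\]
where $C$ depends only on $\|\log w\|_*$.
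\end{lema}
\begin{proof}
Let $a_1,a_2$ be outer, with $|a_1|^2=\min(1,1/w)$ and $|a_2|^2=\min(1,w)$. If
$\int\log w\,dm_z\le0$, then
$-\log|a_1(z)|^2=\int(\log w)_+dm_z\le\|\log w\|_*$. Otherwise the same bound
holds for $a_2$. The corona theorem gives bounded analytic $g_1,g_2$ with
$a_1g_1+a_2g_2=1$. Take $k=a_1g_1$.
\end{proof}

\begin{remark}
Let $F,G$ be regular, of any multiplicities, with canonical factors
$\Phi,\Omega$. The closure of $\{(\Phi h,\sqrt\sigma\,\Omega h):h\in H^\infty\}$
equals $V_\sigma H^2$ for an inner function $V_\sigma$, and
\[
 \kappa(F,G)=\sup_{\sigma>0}\big(1-\|H_{V_\sigma^*}\|^2\big)^{-1}.
\]
Indeed, the two errors are the squared distances from $(\Phi b,0)$ to
$V_\sigma H^2$ and to $V_\sigma L^2$. If $v$ is the projection of $(\Phi b,0)$
onto $H^2\ominus V_\sigma H^2$, they equal $\|v\|^2$ and
$\|v\|^2-\|H_{V_\sigma^*}v\|^2$. Such $v$ are dense in that space, and
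$H_{V_\sigma^*}$ vanishes on $V_\sigma H^2$.

Condition \eqref{local} says that $V_\sigma(z)$ is bounded below uniformly in $z$
and $\sigma$. For finite multiplicities its sufficiency is therefore close to
Fuhrmann's matrix corona theorem \cite{Fuhrmann}. That theorem treats each noise
level separately. The new point below is that one change of variables serves all
of them.
\end{remark}

\section{Causal decoupling based on factorizations of the spectral
densities}\label{s3}

\subsection{Singular value decomposition with bounded analytic factors}

Vectors carry the Euclidean norm and matrices the operator norm. The singular
values of a matrix are denoted by $s_1\ge s_2\ge\cdots$.

\begin{thm}\label{rankone}
Let $M$ be a holomorphic matrix function with $0<\delta\le\|M(z)\|\le1$ in $\DD$.
Then there are vector functions $x,y\in H^\infty$ such that
\[
 x^\top My=1,\qquad \|x\|_\infty,\ \|y\|_\infty\le C(\delta).
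\]
The constant does not depend on the size of the matrix.
\end{thm}

\begin{thm}\label{svd}
Let $M$ be a holomorphic $n\times n$ matrix function in $\DD$. Suppose that there
are holomorphic functions $o_1,\dots,o_n$ and a constant $L$ such that
\[
 L^{-1}|o_j(z)|\le s_j(M(z))\le L|o_j(z)|,\qquad z\in\DD,\ 1\le j\le n .
\]
Then $M=U\diag(o_1,\dots,o_n)V$, where $U,V\in\GL$ and the norms of
$U^{\pm1},V^{\pm1}$ are bounded in terms of $n$ and $L$.
\end{thm}
\begin{proof}[Proofs]
See Appendix.
\end{proof}

\begin{remark}
The corona theorem solves $\sum M_{ij}N_{ij}=1$. Theorem \ref{rankone} provides a
solution $N$ of rank one. For diagonal $M$ it amounts to Uchiyama's corona
theorem with data in $\ell^\infty$; see \cite{Rutsky}. Nordgren \cite{Nordgren}
diagonalized arbitrary matrices over $H^\infty$ up to quasi-equivalence, where
the factors need not be boundedly invertible. The first step of our proof uses
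Carleson's stopping time construction and is a quantitative form of ideas of
Su\'arez \cite{Suarez1,Suarez2}. The last step and the passage to Theorem
\ref{svd} follow the pattern of elementary divisor theory \cite{Kaplansky} and use
Treil's stable rank theorem \cite{Treil}.
\end{remark}

\subsection{The decoupling theorem}

Let $F+G$ be regular of multiplicity $n<\infty$, with canonical factor $\Theta$.
The values of $\Theta$ map $\HH$ onto $\CC^n$, everywhere in $\DD$ and almost
everywhere on $\TT$. Since $F,G\le\Theta^*\Theta$, there are unique $n\times n$
densities $F_0,G_0$ with
\[
 F=\Theta^*F_0\Theta,\qquad G=\Theta^*G_0\Theta,\qquad F_0+G_0=I .
\]
Let $0\le\mu_1\le\dots\le\mu_n\le1$ be the eigenvalues of $F_0$. They are the
squared canonical coherences between the signal and the observations at
$\sigma=1$.

\begin{thm}\label{main}
Let $F+G$ be regular of finite multiplicity $n$. The following conditions are
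equivalent.
\begin{enumerate}
\item[(i)] $\kappa(F,G)<\infty$.
\item[(ii)] Inequality \eqref{local} holds with some constant $C$.
\item[(iii)] For each $j$, either $\mu_j\equiv0$, or $\mu_j\equiv1$, or
$\log\frac{\mu_j}{1-\mu_j}\in\BMO$; and there is $X\in\GL$ such that
\begin{equation}\label{decouple}
 F_0\asymp X^*\diag(\mu_j)X,\qquad G_0\asymp X^*\diag(1-\mu_j)X .
\end{equation}
\end{enumerate}
The constants and norms in each condition are bounded in terms of $n$ and those
in either of the others. Under these conditions, uniformly in $b$ and $\sigma$,
\begin{equation}\label{error}
 \Delta_\sigma(b)\asymp\sum_{j=1}^n\int
 \frac{\sigma\mu_j(1-\mu_j)}{\mu_j+\sigma(1-\mu_j)}\,|(X\Theta b)_j|^2\,dm .
\end{equation}
This order is attained by applying to each component of $X\Theta b$ a scalar
causal gain which does not depend on $b$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\begin{cor}\label{white}
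Let $G$ be an $n\times n$ density with eigenvalues
$\gamma_1\ge\dots\ge\gamma_n$. Then $\kappa(I,G)<\infty$ if and only if
\begin{equation}\label{diagG}
 \begin{gathered}
 G\asymp X^*\diag(\gamma_j)X\ \text{ for some }X\in\GL,\\
 \text{and for each $j$ either }\gamma_j\equiv0\text{ or }\log\gamma_j\in\BMO .
 \end{gathered}
\end{equation}
In particular, \eqref{diagG} holds for every matrix Muckenhoupt $A_2$ weight.
\end{cor}
\begin{proof}
Sufficiency follows by applying Lemma \ref{scalar} with $w=\sigma\gamma_j$ to
each component of $Xb$, with $k=1$ if $\gamma_j\equiv0$. Conversely, $I+G$ has
full rank and $\mu_j=1/(1+\gamma_j)$. Let $X_0$ be the matrix in
\eqref{decouple}, let $\alpha_j$ be outer with $|\alpha_j|^2=\mu_j$, and put
$X=\diag(\alpha_j)X_0\Theta$. Then $X^*X\asymp I$ and
$G\asymp X^*\diag(\gamma_j)X$. The functions $X^{\pm1}$ belong to the Smirnov
class and are bounded on $\TT$, so $X\in\GL$.

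For an $A_2$ weight, $P_+$ is bounded in $L^2(G)$ \cite{TV}. Replacing a
trigonometric polynomial $h$ by $P_+h$ then shows that $\kappa(I,G)<\infty$.
\end{proof}

\subsection{Densities of full rank and interpolation of Hardy spaces}

For an $n\times n$ density $W$ of full rank, let $H^2(W)$ be the closure of
$H^\infty(\CC^n)$ in $L^2(W)$. It consists of the vector functions of the Smirnov
class which belong to $L^2(W)$. Put
\[
 F\#_\theta G=F^{1/2}(F^{-1/2}GF^{-1/2})^\theta F^{1/2},\qquad 0<\theta<1 .
\]
Complex interpolation gives $[L^2(F),L^2(G)]_\theta=L^2(F\#_\theta G)$.

\begin{thm}\label{interp}
Let $F,G$ be $n\times n$ densities of full rank, with canonical factors
$\Phi,\Omega$, and let $0<\theta<1$. Each of the following conditions is
equivalent to conditions (i)--(iii) of Theorem \ref{main}.
\begin{enumerate}
\item[(iv)] The difference
\[
 \int\log\det(F+\sigma G)\,dm_z
 -\log\det\big(\Phi(z)^*\Phi(z)+\sigma\,\Omega(z)^*\Omega(z)\big)
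\]
is bounded for $z\in\DD$ and $\sigma>0$.
\item[(v)] $[H^2(F),H^2(G)]_\theta=H^2(F\#_\theta G)$, with equivalent norms.
\end{enumerate}
In particular, (v) for one $\theta$ implies (v) for all $\theta$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Condition (iv) requires no factorization of $F+\sigma G$. For $n=1$ the
equivalence of (iii) and (v) is the theorem of \cite{CMW} for the exponent $2$.

\subsection{Two counterexamples}

\begin{thm}\label{examples}
a) There are $2\times2$ densities $F,G$, with $F+G$ of full rank and with
constant $\mu_1,\mu_2$, such that $\kappa(F,G)=1$, while the time-reversed pair
$F(\bar\zeta),G(\bar\zeta)$ has infinite cost of causality.

b) For every $n$ there are $2n\times2n$ densities, with $F+G$ of full rank, which
satisfy \eqref{local} with an absolute constant and have
$\kappa(F,G)\ge c\log^2n$, where $c>0$ is absolute. There are densities, with
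$F+G$ regular of infinite multiplicity, which satisfy \eqref{local} and have
$\kappa(F,G)=\infty$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

By a), the criterion cannot be stated in terms of the coherences alone, or by any
condition invariant under time reversal. Another effect of the direction of time
in multivariate estimation is studied in \cite{CKG}. By b), the assumption of
finite multiplicity cannot be removed from Theorem \ref{main}. This example rests
on the known failure of BMO tests for operator valued Hankel operators; see
\cite{NPTV,Rydhe}.

\section{Minimax filtering based on observations with a known noise
density}\label{s4}

We turn to a semi-uncertain problem of the kind posed in \cite[Section 4.3]{LM}.
Let $\HH=\CC^n$. The noise density $G$ is known, and the only information on the
signal is a bound for the power of its increments: $\int\Tr F\,dm\le p$. The
supremum of $\|b-h\|_F^2$ over this class is $p\|b-h\|_\infty^2$. Hence the
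minimax errors of filtering and smoothing are
\begin{align*}
 \mathcal R_p(b)&=\inf_{h\in H^\infty}\big(p\|b-h\|_\infty^2+\|h\|_G^2\big),\\
 \mathcal R^\sm_p(b)&=\inf_{h\in L^\infty}\big(p\|b-h\|_\infty^2+\|h\|_G^2\big)
 =\inf_{r\ge0}\Big(pr^2+\int\min_{|v|\le r}G[b-v]\,dm\Big).
\end{align*}
The last expression involves no least favourable density and no factorization.

\begin{thm}\label{minimax}
Let $G$ be an $n\times n$ density. There is a constant $C$ such that
$\mathcal R_p(b)\le C\mathcal R_p^\sm(b)$ for all $p>0$ and
$b\in H^\infty(\CC^n)$ if and only if $G$ satisfies \eqref{diagG}.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\section*{Appendix}

\emph{\textbf{Auxiliary facts.}}
Put $\rho(z,w)=|\beta_w(z)|$ and $D(w,r)=\{z:\rho(z,w)<r\}$. By the Schwarz
lemma, a bounded holomorphic function $u$ with values in a Banach space satisfies
$\|u(z)-u(w)\|\le2\|u\|_\infty\rho(z,w)$. A sequence $S\subset\DD$, with
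repetitions allowed, is called \emph{$L$-Carleson} if
\[
 \sup_{z\in\DD}\sum_{w\in S}\big(1-\rho(z,w)^2\big)\le L .
\]
Up to the value of the constant, this means that $\sum(1-|w|)\delta_w$ is a
Carleson measure \cite[Ch.~VI]{Garnett}. The sequence is \emph{$r$-separated} if
its terms are at mutual $\rho$-distances at least $r$. Its Blaschke product is
denoted by $B_S$.

(A) An $L$-Carleson sequence has at most $4L/3$ terms in each disc $D(z,1/2)$. So
it is a union of at most $N(L)$ sequences which are $1/2$-separated. By the
theorems of Carleson and P.~Beurling \cite[Ch.~VII]{Garnett}, for a
$1/2$-separated $L$-Carleson sequence there are $\varphi_w\in H^\infty$ with
$\varphi_w(w')=\delta_{ww'}$ and $\sum_w|\varphi_w|\le K$, where $K=K(L)\ge1$.
The series converges locally uniformly, by subharmonicity. The Schwarz lemma in
$\ell^1$ gives
\begin{equation}\label{beurling}
 |1-\varphi_w(z)|+\sum_{w'\ne w}|\varphi_{w'}(z)|\le2K\rho(z,w).
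\end{equation}

(B) Let $S$ be $L$-Carleson and $0<r<1$. Then $|B_S(z)|^2\ge e^{-L/r^2}$ whenever
$\rho(z,S)\ge r$, because $-\log t\le(1-t)/t$. Moreover, there is $R=R(L,r)<1$
such that every disc $D(z,R)$ contains a point at distance at least $r$ from $S$.
To see this, take $z=0$. With respect to area divided by $1-|\cdot|^2$, the disc
$D(w,r)$ has measure at most $C(r)(1-|w|^2)$, while the measure of $D(0,R)$ tends
to infinity as $R\to1$.

(C) Suppose that $a\in H^\infty$ and that, for some $R<1$ and $c>0$,
\begin{equation}\label{nondeg}
 \text{every disc $D(z,R)$ contains a point where }|a|\ge c .
\end{equation}
Then $a=B_Su$, where $S$ is Carleson and $u^{\pm1}\in H^\infty$, with bounds
depending only on $R$, $c$ and $\|a\|_\infty$. Indeed, let $\|a\|_\infty\le1$ and
let $S$ be the zero sequence of $a$. At a point where $|a|\ge c$, both $-\log|u|$
and $\sum_w(1-\rho(\cdot,w)^2)$ are at most $2\log(1/c)$. By Harnack's inequality
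and the hyperbolic triangle inequality, both quantities vary by a bounded factor
in $D(z,R)$.

(D) If $v\in H^\infty(\CC^k)$ and $0<c\le|v|\le1$ in $\DD$, then $p^\top v=1$ for
some $p\in H^\infty(\CC^k)$ whose norm is bounded in terms of $c$ only
\cite{Rosenblum}. For $k=2$ one can require in addition that $p_1^{-1}\in
H^\infty$, again with a bound depending only on $c$ (Treil \cite{Treil}).

(E) For a square $Q=J\times(0,|J|]$ in the upper half-plane, let $Q^+$ be its
upper half. For every $\delta\in(0,1]$ there is $\varepsilon\in(0,\delta/2]$ with
the following property. If $f$ is holomorphic in the half-plane, $|f|\le1$ and
$\sup_{Q^+}|f|\ge\delta$, then the vertical projection of
$\{z\in Q:|f(z)|<\varepsilon\}$ has measure at most $|J|/2$
\cite[Ch.~VIII, \S3]{Garnett}.

\bigskip
\emph{\textbf{Proof of Theorem \ref{rankone}.}}
All constants in this proof depend only on $\delta$. By considering $M(rz)$ and
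using Montel's theorem as $r\to1$, we may assume that $M$ is continuous in the
closed disc.

\medskip
\emph{Step 1. There are bounded analytic $x,y$ for which $a=x^\top My$ satisfies
\eqref{nondeg}.}

We first construct a step function $\chi=(\chi_1,\chi_2)$ whose components are
unit vectors. Transfer $M$ conformally to the upper half-plane. By continuity at
infinity, there are a square $Q_0$ and constant unit vectors $x_\infty,y_\infty$
with $|x_\infty^\top My_\infty|\ge\delta/2$ outside $Q_0$. Put
$\chi=(x_\infty,y_\infty)$ there.

Select dyadic subsquares of $Q_0$ inductively, starting with $Q_0$. For a
selected square $Q$, choose constant unit vectors $x_Q,y_Q$ such that
$f_Q=x_Q^\top My_Q$ has modulus at least $\delta$ at the centre of $Q^+$. Then
select the maximal dyadic squares $Q_1\subset Q$ for which $|f_Q|<\varepsilon$ on
all of $Q_1^+$. By (E), the sum of their sides is at most half the side of $Q$.
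For $z\in Q_0$ put $\chi(z)=(x_Q,y_Q)$, where $Q$ is the smallest selected square
containing $z$. The upper half of every dyadic subsquare of $Q_0$ contains a
point where
\begin{equation}\label{good}
 |\chi_1^\top M\chi_2|\ge\varepsilon .
\end{equation}
Thus every point of the half-plane is within a fixed distance $r_0<1$ of a point
satisfying \eqref{good}.

Let $\Gamma$ be the union of the boundaries of the selected squares in the open
half-plane. The function $\chi$ is locally constant off $\Gamma$. Arc length on
$\Gamma$ is a Carleson measure with an absolute constant. Indeed, the selected
squares inside a dyadic square $Q$ have total side at most twice that of $Q$, and
the boundaries of the others do not meet the interior of $Q$. Put
$\Gamma^*=\{z:\rho(z,\Gamma)\le1/2\}$. For $w\in\Gamma^*$, the length of
$\Gamma\cap D(w,9/10)$ is at least $c\,\mathrm{Im}\,w$. These discs have bounded
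overlap when $w$ runs over a $1/2$-separated set. Hence every $1/2$-separated
subset of $\Gamma^*$ is Carleson with an absolute constant.

Return to the disc. Let $K$ be the constant given by (A) for these subsets, and
put $r=1/(4K)$. Take a maximal $r$-separated subset $S$ of $\Gamma^*$. Split it
into a bounded number $N$ of $1/2$-separated parts, and choose the functions
$\varphi_w$ for each part. Then $S$ is Carleson, $\sum_{w\in S}|\varphi_w|\le
NK$, and $|\varphi_w|\ge1/2$ on $D(w,r)$ by \eqref{beurling}. Partition
$\Gamma^*$ into Borel sets $\Gamma_w\subset D(w,r)$, $w\in S$.

Let $\tilde\chi$ be the average of $\chi$ with respect to hyperbolic area,
against a fixed smooth radial kernel supported in $\rho<1/4$. Outside $\Gamma^*$
it equals $\chi$ and is locally constant. Its gradient on $D(w,r)$, in the
coordinate $v=\beta_w(z)$, is bounded by an absolute constant. Let $c_w(v)$ be
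the Cauchy transform, in this coordinate, which solves
\[
 \bar\partial(c_w\circ\beta_w)=
 \varphi_w^{-1}\mathbf 1_{\Gamma_w}\,\bar\partial\tilde\chi .
\]
It is continuous and uniformly bounded in $\CC$. For $|v|>r$ it has an expansion
$\sum_{j\ge1}c_{wj}v^{-j}$ with $|c_{wj}|\le Cr^j$. Let $q_w$ be the sum of the
first $k$ terms of this expansion, and put
\[
 \psi=\Big(\tilde\chi-\sum_{w\in S}\varphi_w\,c_w\circ\beta_w\Big)
      +\sum_{w\in S}\varphi_w\,q_w\circ\beta_w .
\]
The expression in parentheses is bounded and is annihilated by $\bar\partial$, so
it is holomorphic. Since $|v^kq_w(v)|\le C$ in $\DD$, the function
$(x,y)=B_S^k\psi$ is bounded and holomorphic.

At points with $\rho(z,S)\ge1/2$ we have $\tilde\chi=\chi$ and
$|\beta_w|\ge2r$ for all $w\in S$. There $|\psi-\chi|\le CNK2^{-k}$. Fix $k$ so
that this is at most $\varepsilon/6$. If such a point also satisfies
\eqref{good}, then $|x^\top My|\ge|B_S|^{2k}\varepsilon/2\ge c$ by (B). Now apply
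the second assertion of (B) with a radius close enough to $1$, and move by at
most $r_0$ to a point satisfying \eqref{good}. This gives a point with both
properties in every disc of a fixed radius $R<1$, and \eqref{nondeg} follows.

\medskip
\emph{Step 2. We may assume in addition that $|M^\top x|+|My|\ge c$ at all zeros
of $a$.}

By (C) and (A), the zero sequence $Z$ of $a$ is a union of boundedly many
$1/2$-separated Carleson sequences $Z_i$. Let $K$ now be a common constant for
them in (A), and put
\[
 A=8K^2,\qquad r=\min\big\{\delta/8,\ (16KA^3)^{-1}\big\}.
\]
Fix $i$ and $\epsilon>0$. We claim that any bounded analytic $x,y$ can be changed
by at most $\epsilon$ in $H^\infty$ so that $|M^\top x|+|My|$ is bounded below on
$\bigcup_{w\in Z_i}D(w,r)$. The lower bound depends only on $\delta$, $\epsilon$
and a bound for the norms of $x,y$.

Consider the polynomial
\[
 p_k(u)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}u^j(1-u)^{2k-1-j}.
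\]
It satisfies $p_k(u)+p_k(1-u)=1$ and $|p_k(u)|\le(4|u|(1+|u|))^k$. By (A) and
\eqref{beurling}, the functions $\psi_w=p_k(\varphi_w)$, $w\in Z_i$, satisfy
$\sum_w|\psi_w|\le A^k$ in $\DD$, and
\begin{equation}\label{peak}
 |1-\psi_w|+\sum_{w'\ne w}|\psi_{w'}|\le(16Kr)^k\le A^{-3k}
 \quad\text{on }D(w,r).
\end{equation}

For $w\in Z_i$ choose constant unit vectors $x_w,y_w$ such that
$f_w=x_w^\top My_w$ satisfies $|f_w(w)|\ge\delta$. Then $|f_w|\ge\delta/2$ on
$D(w,2r)$. Therefore the map
\[
 g_w=f_w^{-1}\big(x^\top My_w,\ x_w^\top My\big):D(w,r)\to\CC^2
\]
is Lipschitz in the coordinate $\beta_w$, uniformly in $w$. For $t\le1$ its image
is covered by $Ct^{-2}$ balls of radius $t$. So the $t$-neighbourhood of the
image has four-dimensional volume at most $Ct^2$. Comparing this with the volume
of the ball of radius $A^{-2k}$, we find $(\lambda_w,\nu_w)$ in that ball with
\[
 |g_w+(\lambda_w,\nu_w)|\ge c_1A^{-4k}\quad\text{on }D(w,r),
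\]
where $c_1>0$ does not depend on $w$ or $k$. Put
\[
 x'=x+\sum_w\lambda_w\psi_wx_w,\qquad y'=y+\sum_w\nu_w\psi_wy_w .
\]
Both changes have norm at most $A^{-k}$. By \eqref{peak}, on $D(w,r)$,
\[
 |M^\top x'|+|My'|\ge\big|\big((x')^\top My_w,\ x_w^\top My'\big)\big|
 \ge\tfrac12\delta c_1A^{-4k}-2A^{-5k}.
\]
A sufficiently large $k$ proves the claim.

By (B) and (C), $|a|\ge c_0$ outside $\mathcal U=\bigcup_{w\in Z}D(w,r)$. Apply
the claim to the sequences $Z_i$ in turn. Choose the successive $\epsilon$ so
small that each lower bound already obtained loses at most half its value in
total, and that $a$ changes by at most $c_0/2$ in total. The new function $a$ has
all its zeros in $\mathcal U$, where $|M^\top x|+|My|\ge c$. By (B) it still
satisfies \eqref{nondeg}.

\medskip
\emph{Step 3. Removal of the zeros.}

Divide $x$ by the invertible factor given by (C), and divide the zeros of $a$
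into two groups according to Step 2. We obtain
\[
 x^\top My=B_1B_2,
\]
where $B_1,B_2$ are Blaschke products of Carleson sequences, $|My|\ge c$ at the
zeros of $B_1$, and $|M^\top x|\ge c$ at the zeros of $B_2$. The Schwarz lemma
near the zeros, and (B) away from them, give
\begin{equation}\label{two}
 |My|+|B_1|\ge c',\qquad |M^\top x|+|B_2|\ge c'\qquad\text{in }\DD .
\end{equation}
By (D) there are bounded analytic $p,q$ with $p^\top My+qB_1=1$. So Treil's
theorem applies to the scalar pair $(B_1,\,p^\top My)$. It gives
$u,u^{-1},g\in H^\infty$ with $uB_1+g\,p^\top My=1$. Put $\tilde x=ux+gB_2p$.
Then
\[
 \tilde x^\top My=B_2,\qquad
 M^\top x=u^{-1}\big(M^\top\tilde x-gB_2M^\top p\big).
\]
Hence both $|B_2|$ and $|M^\top x|$ are at most $C|M^\top\tilde x|$. By
\eqref{two}, $|M^\top\tilde x|$ is bounded below in $\DD$. A last application of
(D) gives a bounded analytic $\tilde y$ with $\tilde x^\top M\tilde y=1$. \qed

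\bigskip
\emph{\textbf{Proof of Theorem \ref{svd}.}}
Suppose first that $p^\top v=1$ with $p,v\in H^\infty(\CC^n)$. Treil's theorem
gives $g_1v_1+g_2\sum_{j\ge2}p_jv_j=1$ with $g_1$ invertible. Thus bounded
invertible row operations turn the first entry of $v$ into $1$, and then the
other entries into $0$. So $v$ is mapped to $e_1$ by an element of $\GL$, with
bounds depending only on $n$ and the norms of $p,v$.

We use induction on $n$. If $o_1\equiv0$, then $M$ and all $o_j$ vanish.
Otherwise $M/o_1$ and $o_j/o_1$ have removable singularities, so we may assume
that $o_1=1$. This settles the case $n=1$. In general, Theorem \ref{rankone}
gives $x^\top My=1$. By the first paragraph there are $U_1,V_1\in\GL$ with
$V_1e_1=y$ and $U_1My=e_1$. The first column of $U_1MV_1$ is $e_1$. Bounded
column operations bring this matrix to the form $1\oplus M'$, where
$\|M'\|\le C$ and $C\ge1$. Then
\[
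 s_j(M')=s_{j+1}(C\oplus M')\asymp s_{j+1}(1\oplus M')\asymp s_{j+1}(M)
 \asymp|o_{j+1}|
\]
in $\DD$, with constants depending only on $n$ and $L$. The induction hypothesis
applies to $M'$. \qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{main}.}}
The set $\Theta H^\infty$ is dense in $H^2(\CC^n)$, and $\Theta L^\infty$ is
dense in $L^2(\CC^n)$. So the errors of the pair $(F,G)$ at $b$ equal the errors
of $(F_0,G_0)$ at $\Theta b$, and the latter are continuous on $H^2$. Together
with Lemma \ref{factor}, this shows that (i) and (ii) are the same for the two
pairs. We may therefore assume that $\HH=\CC^n$, $\Theta=I$ and $F+G=I$. The
implication (i)$\Rightarrow$(ii) is Lemma \ref{necessary}.

\medskip
\emph{(ii)$\Rightarrow$(iii) when $F^{-1}$ and $G^{-1}$ are bounded.} The
constants below will depend only on $n$ and on the constant $C$ in \eqref{local}.
The canonical factors $\Phi,\Omega$ of $F,G$ belong to $\GL$. Put
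$M=\Omega\Phi^{-1}$. On $\TT$ we have $s_j(M)^2=w_j:=(1-\mu_j)/\mu_j$. Fix
$z\in\DD$ and write
\[
 x_j=\log s_j(M(z))^2,\qquad y_j=\int\log w_j\,dm_z .
\]
Both sequences are nonincreasing. Taking determinants in \eqref{local} and using
\eqref{szego}, we get
\[
 \sum_j\int\log(1+\sigma w_j)\,dm_z\le n\log C+\sum_j\log(1+\sigma e^{x_j}).
\]
The function $\log\|\Lambda^kM\|$ is subharmonic, where $\Lambda^k$ is the
exterior power. Hence $\sum_{j\le k}x_j\le\sum_{j\le k}y_j$ for each $k$. Put
$\sigma=e^{-t}$ and $c=n\log(2C)$. For all real $t$ we obtain
\begin{equation}\label{chain}
 \sum_j(x_j-t)_+\le\sum_j(y_j-t)_+\le\sum_j\int(\log w_j-t)_+dm_z
 \le c+\sum_j(x_j-t)_+ .
\end{equation}
The middle inequality holds term by term, by Jensen's inequality. So the defect
in each term is at most $c$. The choice $t=y_j$ gives
$\int(\log w_j-y_j)_+dm_z\le c$, whence $\|\log w_j\|_*\le2c$. The choice $t=x_k$
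in \eqref{chain} gives $0\le\sum_{j\le k}(y_j-x_j)\le c$, whence
$|x_j-y_j|\le c$.

Let $o_j$ be outer with $|o_j|^2=w_j$. We have proved that
$s_j(M(z))\asymp|o_j(z)|$ in $\DD$. By Theorem \ref{svd},
$M=U\diag(o_j)V$. Let $\alpha_j$ be outer with $|\alpha_j|^2=\mu_j$, and put
$X=\diag(\alpha_j^{-1})V\Phi\in\GL$. Then
\begin{align*}
 X^*\diag(\mu_j)X&=(V\Phi)^*V\Phi\asymp F,\\
 X^*\diag(1-\mu_j)X&=(U^{-1}\Omega)^*U^{-1}\Omega\asymp G .
\end{align*}
Adding these relations gives $X^*X\asymp I$. So the norms of $X^{\pm1}$ are also
bounded in terms of $n$ and $C$.

\medskip
\emph{(ii)$\Rightarrow$(iii) in general.} For $0<\epsilon<1/2$ put
\[
 F_\epsilon=(1-\epsilon)F+\epsilon G,\qquad
 G_\epsilon=\epsilon F+(1-\epsilon)G .
\]
Their sum is $I$, both are at least $\epsilon I$, and $F_\epsilon$ has the
eigenvalues $\mu_j^\epsilon=\epsilon+(1-2\epsilon)\mu_j$. Write
$F_\epsilon+\sigma G_\epsilon=a_1F+a_2G$ with $a_1,a_2>0$. By \eqref{local} and
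\eqref{super},
\[
 E_z(F_\epsilon+\sigma G_\epsilon)\le C\big(a_1E_z(F)+a_2E_z(G)\big)
 \le C\big(E_z(F_\epsilon)+\sigma E_z(G_\epsilon)\big).
\]
So the previous case gives matrices $X_\epsilon$, with all constants independent
of $\epsilon$. Along a sequence $\epsilon\to0$ we have
$X_\epsilon^{\pm1}\to X^{\pm1}$ locally uniformly in $\DD$ and weak-star in
$L^\infty$, for some $X\in\GL$. By weak lower semicontinuity of the norm, for
every $h\in L^2$,
\[
 \|\diag(\mu_j)^{1/2}Xh\|_2^2
 \le\liminf\|\diag(\mu^\epsilon_j)^{1/2}X_\epsilon h\|_2^2\le C'\|h\|_F^2 .
\]
Thus $X^*\diag(\mu_j)X\le C'F$. The same argument applied to
$F_\epsilon^{1/2}X_\epsilon^{-1}h$ gives the reverse bound, and $G$ is treated in
the same way. This proves \eqref{decouple}.

The functions $u_\epsilon=\log(\mu_j^\epsilon/(1-\mu_j^\epsilon))$ satisfy
$\|u_\epsilon\|_*\le2c$. They converge pointwise to
$u=\log(\mu_j/(1-\mu_j))\in[-\infty,\infty]$, and $|u_\epsilon|\le|u|$. Pass to a
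subsequence along which their means converge in $[-\infty,\infty]$, and apply
Fatou's lemma to $|u_\epsilon-\int u_\epsilon\,dm|$. If the limit of the means is
infinite, then $u$ equals that limit almost everywhere, so $\mu_j\equiv0$ or
$\mu_j\equiv1$. If it is finite, then $u\in L^1$, and dominated convergence gives
$\|u\|_*\le2c$.

\medskip
\emph{(iii)$\Rightarrow$(i).} Multiplication by $X$ preserves $H^\infty$ and
$L^\infty$. By \eqref{decouple}, both errors are therefore comparable with those
of the diagonal pair $\diag(\mu_j)$, $\diag(1-\mu_j)$ at $Xb$. The smoothing
error of this pair is the right side of \eqref{error}. Put $k_j=\mu_j$ if
$\mu_j\equiv0$ or $\mu_j\equiv1$. Otherwise take $k_j$ from Lemma \ref{scalar}
with $w=\sigma(1-\mu_j)/\mu_j$. Since $\|\log w\|_*$ does not depend on $\sigma$,
\[
 \mu_j|1-k_j|^2+\sigma(1-\mu_j)|k_j|^2
 \le C''\frac{\sigma\mu_j(1-\mu_j)}{\mu_j+\sigma(1-\mu_j)}
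\]
uniformly in $\sigma$. The causal characteristic $h=X^{-1}\diag(k_j)Xb$ now gives
(i), \eqref{error} and the last assertion. \qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{interp}.}}
We use twice the fact that, for positive definite $n\times n$ matrices with
$P\le Q$, the inequality $\det Q\le C\det P$ implies $Q\le CP$. Together with
\eqref{super} and \eqref{szego}, it shows that (iv) is equivalent to (ii).

For a couple of Hilbert spaces whose intersection is dense in both, the spectral
theorem gives the norm of the complex interpolation space as
\begin{equation}\label{Kformula}
 \|b\|_\theta^2=\int_0^\infty
 \inf_{b=b_0+b_1}\big(\|b_0\|_0^2+\sigma\|b_1\|_1^2\big)\,d\nu(\sigma),\qquad
 d\nu=\frac{\sin\pi\theta}{\pi}\,\frac{d\sigma}{\sigma^{1+\theta}},
\end{equation}
and interpolation commutes with duality. We have $H^2(F)\cap H^2(G)=H^2(F+G)$,
and $H^\infty$ is dense in this space. For $b\in H^\infty$ the infimum in
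\eqref{Kformula} is thus $\Delta_\sigma(b)$ for the Hardy couple and
$\Delta^\sm_\sigma(b)$ for the Lebesgue couple. As $H^\infty$ is dense in both
spaces in (v), condition (i) implies (v).

Now assume (v). The constant of equivalence of the norms is unchanged when $G$ is
multiplied by a positive number. So it is enough to prove \eqref{local} for
$\sigma=1$, with a bound depending only on this constant, $n$ and $\theta$. Fix
$z$ and put
\[
 P(\sigma)=E_z(F+G/\sigma)^{-1}\le Q(\sigma)=\big(E_z(F)+E_z(G)/\sigma\big)^{-1}.
\]
Let $\widehat P$ and $\widehat Q$ be the integrals of these matrices with respect
to $\nu$. The functional $h\mapsto(1-|z|^2)^{1/2}\langle h(z),x\rangle$ has the
squared norm $E_z(W)^{-1}[x]$ on $H^2(W)$. By the duality of sums and
intersections, the infimum in \eqref{Kformula} for this functional, in the dual
of the Hardy couple, equals $P(\sigma)[x]$. Hence (v) gives
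$E_z(F\#_\theta G)^{-1}\le C\widehat P$. On the other hand,
$\widehat Q=(E_z(F)\#_\theta E_z(G))^{-1}$, and by \eqref{szego} this matrix has
the same determinant as $E_z(F\#_\theta G)^{-1}$. Since
$\widehat P\le\widehat Q$, it follows that
\begin{equation}\label{average}
 \widehat Q\le C^n\widehat P .
\end{equation}

Choose linear coordinates in which
$Q(\sigma)[x]=\sum_j|x_j|^2\sigma/(\sigma+t_j)$, where $t_j>0$. Then
$\widehat Q[x]=\sum_j|x_j|^2t_j^{-\theta}$. For $x\ne0$ put $a=P(1)[x]$ and
$q_j=|x_j|^2/(1+t_j)$. Monotonicity of $E_z$ gives
$P(\sigma)\le(1+\sigma)P(1)$. Therefore
\[
 P(\sigma)[x]\le\sum_{x_j\ne0}
 \min\Big\{\frac{\sigma|x_j|^2}{\sigma+t_j},\ a(1+\sigma)\Big\}.
\]
Integrate, substituting $\sigma=t_ju$ in the $j$th term and using
$1+\sigma\le(1+t_j)(1+u)$. This gives
\[
 \widehat P[x]\le\sum_{x_j\ne0}|x_j|^2t_j^{-\theta}\,\omega(a/q_j),\qquad
 \omega(s)=\int_0^\infty\min\Big\{\frac u{1+u},\,s(1+u)\Big\}d\nu(u).
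\]
By dominated convergence, $\omega(s)\to0$ as $s\to0$. In view of \eqref{average},
there is an index $j$ with $x_j\ne0$ and $q_j\le La$, where $L=L(C,n,\theta)$.

Let $x'$ be obtained from $x$ by replacing $x_j$ with zero. Since $P(1)\le Q(1)$,
the triangle inequality gives $P(1)[x']\le(1+\sqrt L)^2a$. Repeating the argument
at most $n$ times, we find
\[
 Q(1)[x]=\sum_jq_j\le nL(1+\sqrt L)^{2n}P(1)[x].
\]
Passing to the inverse matrices gives \eqref{local} for $\sigma=1$. \qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{examples}.}}
For an $n\times n$ matrix function $Y\in L^2$, define densities on
$\CC^n\oplus\CC^n$ by
\[
 F[x]=|x_1+Yx_2|^2+|x_2|^2,\qquad G[x]=|x_2|^2 .
\]
Then $\det(F+G)=2^n$, and each $\mu_j$ is identically $1/2$ or $1$. Minimizing
first over $h_1$, we get
$\Delta^\sm_\sigma(b)=\frac{\sigma}{1+\sigma}\|b_2\|_2^2$ and
\[
 \Delta_\sigma(b)=\inf_{h_2\in H^\infty}
 \big(\|H_Y(b_2-h_2)\|_2^2+\|b_2-h_2\|_2^2+\sigma\|h_2\|_2^2\big).
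\]
The choice $h_2=b_2/(1+\sigma)$ gives $\kappa\le1+\|H_Y\|^2$. As
$\sigma\to\infty$, almost optimal $h_2$ tend to zero in $L^2$. Fatou's lemma,
applied to the Fourier coefficients, then gives the opposite inequality. Thus
$\kappa(F,G)=1+\|H_Y\|^2$.

a) Take $n=1$ and $Y\in H^2\setminus\BMO$. Then $H_Y=0$. By the theorems of
Nehari and Fefferman, the Hankel operator with the symbol $Y(\bar\zeta)$ is
unbounded.

b) Suppose that, for all $z\in\DD$ and $v\in\CC^n$,
\begin{equation}\label{strong}
 \int|(Y-Y(z))v|^2dm_z\le C_0|v|^2,\qquad
 \int|(Y-Y(z))^*v|^2dm_z\le C_0|v|^2 .
\end{equation}
Put $x_1'=x_1+Y(z)x_2$. The constant function $h=x$ gives
\[
 E_z(F+\sigma G)[x]\le|x_1'|^2+(1+C_0+\sigma)|x_2|^2 .
\]
For any $h\in H^\infty$ with $h(z)=x$ we have
\[
 x_1'=\int(h_1+Yh_2)\,dm_z-\int(Y-Y(z))h_2\,dm_z .
\]
Hence $|x_1'|^2\le(1+C_0)E_z(F)[x]$. Also $|x_2|^2=E_z(G)[x]\le E_z(F)[x]$. So
\eqref{local} holds with $C=2(1+C_0)$.

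Let $A=((1+|j-k|)^{-1})_{j,k=1}^n$, $D(\zeta)=\diag(\zeta^{2^j})$ and
$Y=\overline DA\overline D$. Since $H_Y(Dv)=\overline DAv$, we have
$\|H_Y\|\ge\|A\|\ge c\log n$. We verify \eqref{strong} with an absolute constant.
As $Y^*=\overline Y=DAD$, it is enough to consider
\[
 DAD-D(z)AD(z)=DA(D-D(z))+(D-D(z))AD(z).
\]
By continuity we may take $z\ne0$ and write $|z|=\exp(-2^{-t})$. For $k\le l$,
the covariance of $\zeta^{2^k}$ and $\zeta^{2^l}$ under $m_z$ has the modulus
\[
 |z|^{2^l-2^k}\big(1-|z|^{2^{k+1}}\big)\le2^{k-l+1}.
\]
The entries of $A^\top A$ are uniformly bounded, so the first term obeys the
required estimate. For the second term we need a bound for the norm of the matrix
with the entries
\[
 \frac{(1-|z|^{2^{j+1}})^{1/2}|z|^{2^k}}{1+|j-k|}
 \le\frac{\min(1,2^{(j+1-t)/2})\min(1,2^{t-k})}{1+|j-k|}
 \le\frac{C}{1+|j-t|+|k-t|}.
\]
The last inequality is immediate if $t$ lies between $j$ and $k$. Otherwise it
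follows from the exponential decay of one of the two minima. Hilbert's inequality
now completes the proof of \eqref{strong}.

Finally, multiply the $n$th pair by a positive number so small that the suprema
of the traces are summable, and form the direct sum over $n$. The forms $E_z$,
the canonical factors and both errors split over the summands. The sum therefore
satisfies \eqref{local} and has $\kappa=\infty$. \qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{minimax}.}}
Suppose that $\mathcal R_p\le C\mathcal R_p^\sm$. Fix $z$, $\sigma$ and
$h_2\in H^\infty$, and put $x=h_2(z)$. With $\ell$ as in Lemma \ref{necessary},
let
\[
 p=\frac{1-|z|^2}{\sigma},\qquad b=\frac{x-\ell h_2}{\beta_z},\qquad
 e=|x|^2+\sigma\int G[h_2]\,dm_z .
\]
The characteristic $-\ell h_2/\beta_z$ gives $\mathcal R^\sm_p(b)\le pe$. For
$h\in H^\infty$ the function $u=x-\beta_z(b-h)=\ell h_2+\beta_zh$ satisfies
$u(z)=x$, and
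\[
 \inf_h\big(p\|u\|_\infty^2+\|u\|_G^2\big)\le(1+\sqrt C)^2pe .
\]
Since $dm_z\le4(1-|z|^2)^{-1}dm$, it follows that
$E_z(I+\sigma G)[x]\le4(1+\sqrt C)^2e$. Minimizing over $h_2$ gives \eqref{local}
for the pair $(I,G)$. Theorem \ref{main} and Corollary \ref{white} give
\eqref{diagG}.

Conversely, assume \eqref{diagG}. Multiplication by $X$ reduces the problem, up
to constant factors, to scalar problems with the noise densities
$\gamma=\gamma_j$. If $\gamma\equiv0$, take $h=b$. Otherwise we use the method of
BMO majorants; compare \cite{KX}. Given $h_0\in L^\infty$, put
$r=\|b-h_0\|_\infty$, and let $\varrho$ be the Hardy--Littlewood maximal function
of $\gamma^{1/2}|h_0|$. If $r=0$ or $\varrho=0$, then $h_0$ is already causal.
Otherwise $\|\varrho\|_2\le C\|h_0\|_\gamma$, and $\|\log\varrho\|_*$ is bounded
by an absolute constant \cite{CR}. Apply Lemma \ref{scalar} to
$w=r^2\gamma/\varrho^2$. Since $|b|^2\le2r^2(1+1/w)$, the causal characteristic
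$h=kb$ satisfies
\[
 |b-h|^2\le C'r^2,\qquad \gamma|h|^2\le C'\varrho^2 .
\]
Here $C'$ depends only on $\|\log\gamma\|_*$. Thus, for every $p$, the maximal
error of $h$ is at most a constant times that of $h_0$. \qed

\end{document}
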